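\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\def\E{\mathsf{E}}
\def\Pr{\mathsf{Pr}}
\def\MI{\mathsf{I}}
\def\Bern{\mathsf{Bern}}
\def\poly{\mathrm{poly}}
\def\polylog{\mathrm{polylog}}
\def\one{\mathbf{1}}

\title{Beyond the Sketch: \\ The Space Cost of Adaptive Merges in Cardinality Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

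\begin{abstract}
Analytics systems keep a cardinality sketch for each of $m$ stored sets and answer a query by merging some of the sketches. Composable and linear sketches of size $k$ are known to fail after about $k^2$ adaptive queries. We ask whether a system can do better by giving up this structure. We allow it to encode all the sets jointly, in any way, and we give the entire encoding and the query to a stateful responder with unlimited time and memory.

We determine the worst-case size of such an encoding up to lower-order factors. Consider $r$ adaptive queries, each merging at most $d$ of the sets, over a universe of $n$ keys, and let $K=\min\{\sqrt r,\sqrt m,d,n\}$. For constant relative error, $K^{1-o(1)}$ bits per set are necessary and $K\cdot\polylog(mnr)$ suffice. The lower bound is unconditional and holds for every approximation factor $K^{o(1)}$. The attacker fixes the sets before they are encoded, afterwards only chooses which ones to merge, and forces errors on nearly half of its queries. The upper bound uses standard MinHash sketches, with an exponential-time responder for the $\sqrt m$ term. As an application, estimating reachability counts in an insertion-only stream that presents an $n$-node DAG takes $n^{3/2\pm o(1)}$ bits under adaptive inputs, compared with $\tilde O(n)$ bits under non-adaptive inputs.
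\end{abstract}

\section{Introduction}

A common use of cardinality sketches has two phases. First, the data is organized into sets $A_1,\ldots,A_m\subset[n]$, such as the visitors of each page on each day, and each set is replaced by a $k$-bit sketch. Later, an analyst or an optimization routine issues \emph{merge queries}. A query names a subset $Q\subset[m]$ and asks for an estimate of the cardinality of
\[
A_Q:=\bigcup_{i\in Q}A_i\ .
\]
MinHash sketches~\citep{FM85,Cohen97} answer any $r$ non-adaptive queries, to constant relative error, with $k=\polylog(nr)$.

The picture changes when queries depend on earlier responses. The robustness wrapper of \citet{HKMMS20} supports $r$ adaptive queries with $k=\tilde O(\sqrt r)$. \citet{AC24} proved that no estimator does better with the known sketch structures, by giving an attack of size $\tilde O(k^2)$. \citet{CNSSS26} extended this to all union-composable maps and to linear maps.

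These are theorems about classes of sketches, and a system is not obliged to stay in those classes. It can compress the $m$ sets together and exploit their overlaps. It also knows which sets a query names, so it need not reduce the query to one merged sketch, and it can learn from earlier queries. This freedom matters. If the attack of \citet{AC24} is carried out by merging stored singletons, then a table with $\log n$ bits per set answers every query exactly. There is also a precedent in turnstile streams: linear sketches for distinct counting can be attacked~\citep{GLWYZ24}, but a stateful algorithm that learns from the queries is robust in polylogarithmic space~\citep{GLWYZ26b}. It is therefore natural to ask whether the cost of adaptivity belongs to the sketches or to the task.

\subsection*{Contributions and Overview}

We show that it belongs to the task, and we determine it. Our model (Section~\ref{prelim:sec}) restricts only the total length $mk$ of the stored summary. Let $d$ bound the number of sets in a query and let
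\[
K:=\min\{\sqrt r,\ \sqrt m,\ d,\ n\}\ .
\]

\begin{itemize}
\item In Section~\ref{attack:sec} we give an attack on \emph{every} summary with $k\le K^{1-\gamma}$ bits per set, for any fixed $\gamma>0$ and large $K$. Nearly half of the responses are wrong, even when the responder only has to separate cardinalities that differ by a factor $K^{c}$, where $c=c(\gamma)>0$. In particular, $k^{2+o(1)}$ queries suffice when $k\le m^{1/2-\gamma}$ and $d,n$ are unrestricted. When $m$ is at least quasi-polynomial in $k$ and the factor is constant, $k^2\,\polylog(k)$ queries suffice.

\item In Section~\ref{upper:sec} we show that $K\cdot\polylog(mnr)$ bits per set suffice for constant relative error. Only the $\sqrt m$ term needs an argument, which combines known tools and uses an exponential-time responder. Thus $\sqrt m$ is a threshold. Below it the quadratic barrier holds for all summaries. With $k\ge m^{1/2+\gamma}$ and $n\le\poly(m)$, standard MinHash sketches support $2^{m^{\Omega(\gamma)}}$ adaptive merge queries.

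\item In Section~\ref{reach:sec} we consider estimating the number of nodes reachable from each node of a graph, the problem for which \citet{Cohen97} introduced composable MinHash sketches. When an $n$-node DAG arrives node by node, adaptivity raises the space needed from $\tilde O(n)$ to $n^{3/2\pm o(1)}$ bits. The robustness wrapper is therefore optimal for this problem, up to $n^{o(1)}$, among all streaming algorithms.
\end{itemize}

For small constant error, unrestricted merges, and $m\le n,r\le\poly(m)$, the three usual guarantees now have three different prices. Non-adaptive queries cost $\polylog(m)$ bits per set. Correctness on all $2^m$ queries at once costs $\tilde\Theta(m)$ bits per set~\citep{CGKPTT26}. Adaptive queries cost $m^{1/2\pm o(1)}$.

The lower bounds are asymptotic and worst-case. The attacker designs the stored sets and knows them. It does not insert any key after the summary is built.

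\section{Related Work}

The closest results are those of \citet{AC24} and \citet{CNSSS26}. The revised version of the latter attacks union-composable maps of rank $k$, and $k$-row linear maps over the reals or a finite field, with $O(k^2)$ queries. \citet{CS26} obtained a quadratic attack on linear $\ell_2$ sketches. In these works the responder sees the current query only through its sketch. Our responder sees the query and a joint encoding of all the sets. On the other hand, we measure size in bits, we lose lower-order factors, and we do not reveal the attacker's state or the contents of past queries, since these disclose the data.

\citet{KMNS21} separated adaptive from oblivious streaming with a problem constructed for that purpose, and \citet{CGS22} gave a separation for graph coloring, which is a search problem. \citet{DSWZ23} showed, assuming one-way functions, that an efficient mechanism for $r$ adaptive statistical queries needs as much space as $\Omega(\sqrt r)$ samples, however it summarizes the distribution. We follow the plan of \citet{KMNS21} and \citet{DSWZ23}: encrypt the queries so that a short summary is no more useful than a small sample, and then run a fingerprinting attack~\citep{BS98,HU14,SU15}. Their queries are expressive enough to run a decryption algorithm. Ours can only take unions, and each additional stored set gives the encoder $k$ more bits. Our main task is to realize the plan under these two restrictions.

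\citet{CGKPTT26} showed that $\Omega(m^2)$ bits are needed to approximate all values of a coverage function to small constant error; see also \citet{LMTU16}. This gives no bound for polynomially many adaptive queries, because an attacker has to find a failing query. On the positive side, \citet{CSS25} pass the quadratic barrier when each key takes part in few queries, and \citet{GLWYZ26a,GLWYZ26b} use learning to obtain robust turnstile algorithms. Our upper bound adapts the median mechanism of \citet{RR10}, which \citet{DFHPRR15} applied to adaptive data analysis. We credit the remaining ingredients where we use them.

\section{Preliminaries}\label{prelim:sec}

\begin{definition}[Summary scheme]\label{scheme:def}
A \emph{scheme with $k$ bits per set} consists of an encoder and a query response (QR) algorithm. They share an unlimited random string $\rho$ that is hidden from the attacker. The interaction is as follows.
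\begin{enumerate}
\item The attacker chooses $A_1,\ldots,A_m\subset[n]$, independently of $\rho$.
\item The encoder computes an arbitrary summary $S_\rho(A_1,\ldots,A_m)\in\{0,1\}^{mk}$.
\item In each step the attacker sends a query $Q\subset[m]$, which may depend on the sets and on earlier responses. QR returns an arbitrary function of $\rho$, the summary, and all queries so far.
\end{enumerate}
The \emph{width} of a query $Q$ is $|Q|$. The scheme may be tailored to the code and parameters of the attack.
\end{definition}

Storing a separate $k$-bit sketch of each set is a special case. This includes sketches with randomized or order-dependent merges, since QR can carry out the merges itself.

We attack the soft threshold problem of \citet{AC24}, with a general gap.

\begin{problem}[Soft threshold with gap $G$]\label{soft:prob}
For a public parameter $N$, return $-1$ if $|A_Q|\le N/(2G)$ and $+1$ if $|A_Q|\ge N/2$. Both responses are correct in between.
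\end{problem}

An estimate that is within a factor less than $\sqrt G$ of $|A_Q|$ yields a correct response.

\paragraph{Notation.}
We write $\MI(\cdot\,;\cdot)$ for mutual information in nats. For a real function $g$ on a Boolean cube, expectations and norms are with respect to the uniform measure, $\chi_T(a)=(-1)^{\sum_{u\in T}a_u}$, and $\hat g(T)=\E[g\chi_T]$. We use the hypercontractive inequality~\citep[Chapter~9]{OD14}: for $\theta\in[0,1]$,
\begin{equation}\label{hyper:eq}
\sum_T\theta^{|T|}\hat g(T)^2\le\|g\|_{1+\theta}^2\ .
\end{equation}

\section{Attack on Arbitrary Summaries}\label{attack:sec}

We say that an attack \emph{$\eta$-breaks} a scheme \emph{with gap $G$} if, with probability at least $1-\eta$, at least a $1/2-\eta$ fraction of the responses are wrong for Problem~\ref{soft:prob}. Random guessing shows that $1/2$ cannot be increased.

\begin{theorem}[Lower bound]\label{main:thm}
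For all $\gamma,\eta\in(0,1/2)$ there are $c>0$ and $K_0$ such that the following holds for $K\ge K_0$ and $m\ge K^2$. There is an attack with $m$ sets over at most $K$ keys, and at most $K^2$ queries of width at most $K$, that $\eta$-breaks with gap $K^c$ every scheme with at most $K^{1-\gamma}$ bits per set.
\end{theorem}

\begin{theorem}[Lower bound with many sets]\label{small:thm}
For all $\eta\in(0,1/2)$ and $G\ge2$ there are $C$ and $k_0$ such that the following holds for $k\ge k_0$ and $m\ge\exp(\ln^7k)$. There is an attack with $m$ sets over at most $Ck\ln^5k$ keys, and at most $Ck^2\ln^{10}k$ queries of width at most $Ck\ln^7k$, that $\eta$-breaks with gap $G$ every scheme with at most $k$ bits per set.
\end{theorem}

Both theorems use the same attack. Each key has a long random \emph{pad}, which is written into its memberships in the stored sets. A query carries one encrypted bit per key, and taking the union decrypts almost all of these bits.

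\subsection{Building Blocks}

The first building block lets a query address the keys separately, although each stored set contains many keys.

\begin{definition}[Layout]\label{layout:def}
A \emph{layout} has a set of keys, $t$ \emph{positions}, and $\kappa t$ \emph{cells}. Each position $u$ has a set $E_u$ of \emph{exceptional} keys. Each pair $(x,u)$ with $x\notin E_u$ is assigned a cell $z(x,u)$, so that for any two distinct such pairs
\begin{equation}\label{layout:eq}
z(x,u)=z(x',u')\quad\Longrightarrow\quad x'\in E_u\ .
\end{equation}
We call $\kappa$ the \emph{overhead}. The layout has \emph{exception rate} $\delta$ if each key is exceptional for at most $\delta t$ positions.
\end{definition}

Deleting keys preserves these properties. Given a matrix $D$ with a bit $D_{x,u}$ for each key and position, we store two sets for each cell $z$:
\begin{equation}\label{sets:eq}
A_{z,c}:=\{x:\ \text{for some $u$,\ \ } x\notin E_u,\ z(x,u)=z,\ D_{x,u}\ne c\}\ ,\qquad c\in\{0,1\}\ .
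\end{equation}
By \eqref{layout:eq}, whenever $x\notin E_u$,
\begin{equation}\label{address:eq}
A_{z(x,u),c}\setminus E_u=\begin{cases}\{x\}&\text{if }D_{x,u}\ne c\ ,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
The summary of these $2\kappa t$ sets has room for only $2\kappa k$ rows of $D$, so we want a small overhead.

Layouts are a variant of the matching contractors of \citet{ABLLW25}. We use two constructions, both proved in Appendix~\ref{blocks:sec}. The first adapts the geometric construction of \citet{AMS12}. The second combines the shifting idea of \citet{FLNRRS02} with the polynomial designs of \citet{NW94}.

\begin{lemma}[Geometric layout]\label{geo:lemma}
For integers $p,\ell\ge1$ there is a layout with $t=(2p+1)^\ell$ positions, $(4p+1)^\ell$ cells, at least $t/(13^\ell(p^2\ell+1))$ keys, and exception rate $2e^{-\ell/(2p^4)}$.
\end{lemma}

\begin{lemma}[Algebraic layout]\label{alg:lemma}
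For a prime $p$ and an integer $1\le g\le p$ there is a layout with $p^{p^2}$ positions, overhead $p$, $p^g$ keys, and exception rate $g/p$.
\end{lemma}

The second building block splits a bit into shares whose OR usually recovers it, while any few shares reveal nothing. It is the dual polynomial construction of \citet{Spalek08}, viewed as secret sharing as in \citet{BIVW16}. Appendix~\ref{blocks:sec} includes a proof.

\begin{lemma}[Sharing a bit]\label{share:lemma}
Let $\epsilon\in(0,1)$, let $j\ge1$ be an integer, and let $w=(\lceil4/\epsilon\rceil+1)j^2$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^w$ with $\mu_0(0^w)\ge1-\epsilon$, $\mu_1(0^w)=0$, and $\E_{\mu_0}[\chi_T]=\E_{\mu_1}[\chi_T]$ for all $|T|\le j$.
\end{lemma}

\subsection{The Attack}

Given $\eta\in(0,1/2)$, $G\ge2$, and an integer $N\ge1$, set
\begin{equation}\label{params:eq}
\epsilon=\frac{\eta^2}{G},\qquad \lambda=2\ln\frac{1-\epsilon}{\epsilon},\qquad r=N^2,\qquad B=\frac N\eta,\qquad j=\Big\lceil\log_2\frac{2N^3}{\eta}\Big\rceil\ ,
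\end{equation}
and take $w,\mu_0,\mu_1$ from Lemma~\ref{share:lemma}. Note that $\lambda>1$.

The attack is Algorithm~\ref{attack:algo}. A step with $b=\pm1$ is a \emph{test}, whose intended response is $b$. A step with $b=0$ updates the scores. A key whose score reaches $B$ in magnitude is \emph{retired} and is no longer addressed. The division into tests and scoring steps follows \citet{CNSSS26}. Shifting the shares by pad bits at random positions is in the spirit of the pattern matrix method~\citep{Sherstov11}.

\begin{algorithm2e}[t]
\caption{\texttt{Merge-Only Attacker}}\label{attack:algo}
\small
\DontPrintSemicolon
\KwIn{$\eta$, $G$, $N$, and a layout with $2N$ keys, grouped into $N$ pairs}
Draw a uniformly random bit matrix $D$ and \textbf{submit} the sets \eqref{sets:eq}\tcp*{the summary is built}
\ForEach{$i\in[N]$}{
$x_i\gets$ a uniformly random key of pair $i$\;
$P_i\gets$ row $x_i$ of $D$;\quad $C[i]\gets0$\tcp*{pad and score}
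}
$Y\gets0$\tcp*{balance of the tests}
\For{$\tau=1,\ldots,r$}{
$L\gets\{i:|C[i]|<B\}$\tcp*{keys that are not retired}
$W\gets$ a uniformly random set of $w$ positions not used in earlier steps\;
$b\gets0$ with probability $\eta$, and otherwise a uniformly random sign\;
\lIf{$b=-1$}{$q\gets\epsilon$}
\lIf{$b=+1$}{$q\gets1-\epsilon$}
\lIf{$b=0$}{draw $q\in[\epsilon,1-\epsilon]$ with density $1/(\lambda q(1-q))$}
\ForEach{$i\in[N]$}{
$y_i\sim\Bern[q]$;\quad $s_i\sim\mu_{y_i}$;\quad $c_i\gets P_i|_W\oplus s_i$\tcp*{label, shares, ciphertext}
}
\textbf{send} $Q=\{(z(x_i,u),c_{i,u}):\ i\in L,\ u\in W,\ x_i\notin E_u\}$\;
\textbf{receive} $Z\in\{-1,+1\}$\;
\lIf{$b=0$}{$C[i]\gets C[i]+\frac Yr\,Z\,(y_i-q)$ for all $i\in L$}
$Y\gets Y+bZ$\;
}
\end{algorithm2e}

Each query has width at most $Nw$. With $E:=\bigcup_{u\in W}E_u$, Equation~\eqref{address:eq} gives
\begin{equation}\label{decrypt:eq}
A_Q\setminus E=\{x_i:\ i\in L,\ s_i\ne0^w\}\setminus E\ .
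\end{equation}
So the union consists, approximately, of the keys with label $1$.

\begin{theorem}[Utility of Algorithm~\ref{attack:algo}]\label{utility:thm}
Run Algorithm~\ref{attack:algo} on a layout with $t$ positions and exception rate $\delta$. Suppose each response is a function of the queries so far and a random variable $\Sigma$, where $(D,\Sigma)$ is independent of the attacker's other random choices. Let $h:=16w\,\MI(D;\Sigma)/t$ and assume
\begin{equation}\label{cond:eq}
t\ge16wr\ ,\qquad\delta\le\epsilon/w\ ,\qquad N\ge\lambda(h+1)/\eta^5\ .
\end{equation}
Then with probability at least $1-14\eta$, at least $(1/2-3\eta)r$ responses are wrong for Problem~\ref{soft:prob}.
\end{theorem}

\subsection{Proof Overview}

Theorem~\ref{utility:thm} is proved in Appendix~\ref{analysis:sec}. Appendix~\ref{params:sec} derives Theorems~\ref{main:thm} and~\ref{small:thm} from it.

We would like to say that the summary describes the pads of only a few keys. The difficulty is that our ciphertexts leak the pads, because the shares are far from uniform. A joint encoding can turn information about some pads into information about others. For example, the XOR of all rows of $D$ takes only $t$ bits and determines every row from the rest. This is why the attacker uses only one random key from each pair, chosen after the summary is built. We show that the information that the summary gives on $P_i$, when \emph{all the other pads in use are revealed}, sums over $i$ to at most $\MI(D;\Sigma)$. It follows that at most $h$ keys are \emph{exposed}, in expectation. A scheme with $k$ bits per set has $h=O(w\kappa k)$.

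Every other pad has high entropy, even given the summary and the remaining pads. To learn the label of such a key, QR would have to predict a parity of more than $j$ of its pad bits at the random positions $W$. Hypercontractivity bounds its advantage by $2^{-j}$. This guarantee concerns one label at a time, which is all that the scoring argument needs.

The scores of unexposed keys therefore have almost no drift, and each exposed key has score at most $B+1$. On the other hand, a fingerprinting identity shows that an advantage on the tests forces the total score to grow. Because of the weight $Y/r$, the expected total score controls $\E[Y^2]$. Hence $|Y|\le\eta r$ with high probability, and QR fails about half of the tests.

\section{A Matching Query Response Algorithm}\label{upper:sec}

\begin{theorem}[Upper bound]\label{upper:thm}
Let $\alpha\in(0,1/2)$ and $m,n,r\ge2$. There is a scheme with
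\[
\min\{\sqrt r,\ \sqrt m,\ d,\ n\}\cdot\poly(1/\alpha,\log(mnr))
\]
bits per set that, with probability at least $0.99$, answers all of $r$ adaptive queries of width at most $d$ with relative error at most $\alpha$. The scheme stores a separate composable sketch of each set. For the $\sqrt m$ term, QR takes exponential time.
\end{theorem}

We use the following standard combination of the sparse vector technique~\citep[Section~3.6]{DR14} with the generalization property of differential privacy~\citep{DFHPRR15,BNSSSU21}.

\begin{lemma}[Checking guesses]\label{sv:lemma}
For integers $1\le s<M$ there is a mechanism that holds $O(\sqrt s\log^2M)$ i.i.d.\ samples from an arbitrary distribution and receives up to $M$ adaptively chosen predicates, which it evaluates only on its samples. It answers each with \emph{high} or \emph{low}, and stops after $s+1$ high answers. With probability at least $0.99$, every predicate answered high has mean above $0.1$ under the distribution, and every predicate answered low has mean below $0.9$.
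\end{lemma}

\begin{proof}[Proof of Theorem~\ref{upper:thm}]
Bitmaps give the term $n$. A union bound over the at most $(m+1)^d$ possible queries gives the term $d$. The wrapper of \citet{HKMMS20} gives the term $\sqrt r$. We prove the term $\sqrt m$.

Let $v(Q):=(20/\alpha)\ln(1+|A_Q|)$. It suffices to find $g$ with $|g-v(Q)|\le3$. Indeed, $e^{\alpha g/20}-1$ is then within $\alpha(1+|A_Q|)/4$ of $|A_Q|$. We report this value, or $0$ if it is below $1/2$. A $k$-mins sketch with rounded registers and $\beta=\poly(1/\alpha,\log n)$ bits gives an integer estimate $\hat v_\rho(Q)$ that, for each fixed $Q$, is within $1$ of $v(Q)$ with probability at least $0.99$~\citep{Cohen97}. Merging and estimation use only the register values.

A \emph{table} assigns $O(\log r)$ strings of $\beta$ bits to each index in $[m]$. It predicts $v(Q)$ by treating the strings as sketches, merging over $Q$, and taking the median of the resulting estimates. There are $2^s$ tables, where $s=O(m\beta\log r)$. For every sequence of at most $r$ queries, some table is within $1$ on all of them: by Chernoff and union bounds, a table of independent sketches has this property with positive probability.

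We apply Lemma~\ref{sv:lemma} with $M=2(r+s+1)$. The samples are independent sketch maps, and we store the sketch of every set under each of them. This takes $O(\beta\sqrt s\log^2M)$ bits per set. QR maintains a list of tables, initially all of them. On a query $Q$ it repeats the following.
\begin{enumerate}
\item Let the integer $g$ be a median of the predictions of the listed tables.
\item Submit the predicate $\rho\mapsto\one\{\hat v_\rho(Q)\ge g+3\}$. If the answer is high, remove the tables that predict at most $g$ and return to step~1.
\item Submit the predicate $\rho\mapsto\one\{\hat v_\rho(Q)\le g-3\}$. If the answer is high, remove the tables that predict at least $g$ and return to step~1. Otherwise output $g$.
\end{enumerate}
The predicates can be evaluated from the stored sketches, and they depend on the samples only through earlier answers. So the guarantee of Lemma~\ref{sv:lemma} holds with probability at least $0.99$. Assume that it does.

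Two low answers imply $|g-v(Q)|\le3$. A high answer implies $v(Q)\ge g+2$ in step~2 and $v(Q)\le g-2$ in step~3. Thus a high answer removes at least half of the list, and removes only tables that are off by more than $1$. Some table is within $1$ on all the queries so far, so the list is never empty. Hence there are at most $s$ high answers, and the mechanism never stops early.
\end{proof}

\begin{remark}
As in Definition~\ref{scheme:def}, the memory that QR accumulates during the interaction is not counted. The lower bounds remain valid if it is counted.
\end{remark}

\section{Application to Reachability Counts}\label{reach:sec}

The nodes of a DAG arrive one at a time, each with its outgoing edges, which point to earlier nodes. In this section $n$ bounds the number of nodes. After each arrival, a streaming algorithm estimates the number of nodes reachable from the new node. Keeping one MinHash sketch per node gives constant relative error on non-adaptive streams with $\tilde O(n)$ bits~\citep{Cohen97}. There are at most $n$ outputs, so the wrapper of \citet{HKMMS20} handles adaptive streams with $\tilde O(n^{3/2})$ bits.

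\begin{corollary}
For every $\gamma\in(0,1/2)$ there is $c'>0$ such that the following holds for large $n$. A streaming algorithm that, against every adaptive adversary, has all its reachability estimates within a factor $n^{c'}$ with probability at least $1/2$ must use at least $n^{3/2-\gamma}$ bits.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main:thm} with $K=\lfloor\sqrt{n/3}\rfloor$, $m=K^2$, and $\eta=1/4$. Its proof uses $G=K^c$ and $N\ge4G$. For each key, insert a directed path of $K$ nodes. For each stored set, insert a node with edges to the first nodes of the paths of its keys. The state of the algorithm at this point is the summary. For each query $Q$, insert a node with edges to the nodes of the sets in $Q$. In total there are at most $3K^2\le n$ nodes.

The node of $Q$ reaches $1+|Q|+K|A_Q|$ nodes. This is at most $KN/G$ when $|A_Q|\le N/(2G)$, and at least $KN/2$ when $|A_Q|\ge N/2$. An estimate within a factor $n^{c/5}<\sqrt{G/2}$ therefore solves Problem~\ref{soft:prob}. So the state must have more than $m\lfloor K^{1-\gamma}\rfloor\ge n^{3/2-\gamma}$ bits.
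\end{proof}

\section{Conclusion}

In the worst case, and up to lower-order factors, no encoding of $m$ sets withstands adaptive merge queries better than separate MinHash sketches with a suitable responder. The quadratic barrier holds for every summary below about $\sqrt m$ bits per set, and it ends there.

Two questions remain. One is whether the factor $K^{o(1)}$ in the lower bound can be made polylogarithmic for all $m$. This would follow from layouts of comparable size with polylogarithmic overhead. The other is whether $\tilde O(\sqrt m)$ bits per set suffice for $r\gg m$ queries when the responder must run in polynomial time, or when its working memory is counted.

\appendix

\section{Analysis of the Attack}\label{analysis:sec}

We prove Theorem~\ref{utility:thm}. A subscript $\tau$ denotes the value of a variable in step $\tau$. In particular, $Y_\tau$ and $C_\tau[i]$ are the values at the end of that step, and $\Delta_{i,\tau}:=C_\tau[i]-C_{\tau-1}[i]$. We always have $|\Delta_{i,\tau}|\le1$ and $|C_\tau[i]|\le B+1$.

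\subsection{Few Keys Are Exposed}

Let $R\in\{0,1\}^N$ record which key was chosen from each pair. Let $P_{-i}$ be the list of all chosen pads other than $P_i$, and let
\[
V_i:=(\Sigma,R,P_{-i})\ .
\]
The next lemma uses the pairing device of \citet{SZ20}. It plays the role of the leave-one-out count of pool keys in \citet{CNSSS26}, for summaries without structure.

\begin{lemma}[Leave-one-out information]\label{loo:lemma}
$\sum_{i=1}^N\MI(P_i;V_i)\le\MI(D;\Sigma)$.
\end{lemma}

\begin{proof}
Let $P'_i$ be the row of the key that was not chosen from pair $i$. The $2N$ rows $P_i,P'_i$ and the vector $R$ are uniform and mutually independent. Since $R$ is independent of $(D,\Sigma)$, flipping $R_i$ preserves the joint law of $(D,\Sigma,R)$. The flip exchanges $P_i$ with $P'_i$, fixes $\Sigma$ and $P_{-i}$, and changes $R$ bijectively. Therefore
\[
\MI(P_i;V_i)=\MI(P'_i;V_i)\le\MI(P'_i;\Sigma,R,P,P'_{<i})=\MI(P'_i;\Sigma\mid R,P,P'_{<i})\ .
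\]
By the chain rule, the right-hand sides sum to
\[
\MI(P';\Sigma\mid R,P)\le\MI(P,P';\Sigma\mid R)=\MI(D;\Sigma)\ .\qedhere
\]
\end{proof}

Let $\theta:=8w/t$, so that $\theta\le1/2$ by \eqref{cond:eq}. Let $f_i(a):=2^t\,\Pr[P_i=a\mid V_i]$ be the conditional density of the pad with respect to the uniform measure. We call $i$ \emph{exposed} if $f_i(P_i)>e^{1/\theta}$. Let $H_i$ be the indicator that $i$ is not exposed.

\begin{lemma}[Exposed keys]\label{exposed:lemma}
The expected number of exposed indices is at most $h$.
\end{lemma}

\begin{proof}
Let $a$ be uniform in $\{0,1\}^t$. Since $\E_a[f_i(a)]=1$,
\[
\MI(P_i;V_i)=\E_{V_i}\E_a\big[f_i(a)\ln f_i(a)-f_i(a)+1\big]\ .
\]
The integrand is nonnegative, and it is at least $(1/\theta-1)f_i(a)$ where $f_i(a)>e^{1/\theta}$. Hence
\[
\MI(P_i;V_i)\ge(1/\theta-1)\,\Pr[H_i=0]\ge\Pr[H_i=0]/(2\theta)\ .
\]
By Lemma~\ref{loo:lemma}, $\sum_i\Pr[H_i=0]\le2\theta\,\MI(D;\Sigma)=h$.
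\end{proof}

\subsection{Labels of Unexposed Keys Are Hidden}

Fix an index $i$ and a step $\tau$. The \emph{view} consists of
\begin{itemize}
\item $V_i$ and the position sets $W_1,\ldots,W_\tau$;
\item the bits of $P_i$ at the positions $W_1\cup\cdots\cup W_{\tau-1}$;
\item all draws of $b$, $q$, labels, and shares in steps $1,\ldots,\tau$, except for $y_{i,\tau}$ and $s_{i,\tau}$.
\end{itemize}
The view determines every ciphertext up to step $\tau$ other than $c_{i,\tau}$. By induction on the steps, it determines all queries, responses, and scores before step $\tau$. The view and $c_{i,\tau}$ together determine $Z_\tau$.

The use of hypercontractivity in the next proof follows one-way communication lower bounds such as that of \citet{GKKRW07}.

\begin{lemma}[Hiding]\label{hide:lemma}
For every function $\Psi$ of the view and $c_{i,\tau}$ with values in $[-1,1]$,
\[
\big|\E[H_i\,\Psi\cdot(y_{i,\tau}-q_\tau)]\big|\le2^{-j}\ .
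\]
\end{lemma}

\begin{proof}
Condition on $V_i$, on $W_1,\ldots,W_{\tau-1}$, and on the draws in the third item of the view. We bound the conditional expectation. The position sets and these draws are independent of $(D,\Sigma,R)$, so $P_i$ still has density $f_i$. The set $W=W_\tau$ is independent of $P_i$ and is a uniform $w$-subset of the unused positions, of which there are at least $t-wr\ge t/2$.

Let $g:=f_i\cdot\one\{f_i\le e^{1/\theta}\}$. Then $g^\theta\le e$ and $\E[g]\le1$, so $\|g\|_{1+\theta}\le e$. Write a pad as $(a',a'')$, where $a'$ is its part on the used positions, and let $g_{a'}:=g(a',\cdot)$.

Fixing $a'$ and $W$ fixes the view, and $\Psi$ becomes a function $\psi$ of the ciphertext alone. For $e\in\{0,1\}^W$, averaging over the label and the shares gives
\[
\Phi_{a',W}(e):=\E_{y,s}\big[\psi(e\oplus s)(y-q)\big]=q(1-q)\sum_s\big(\mu_1(s)-\mu_0(s)\big)\,\psi(e\oplus s)\ .
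\]
Thus $|\Phi_{a',W}|\le1/2$. Its Fourier coefficient at $T$ is $q(1-q)\,\hat\psi(T)\,(\E_{\mu_1}[\chi_T]-\E_{\mu_0}[\chi_T])$, which vanishes for $|T|\le j$ by Lemma~\ref{share:lemma}.

The conditional expectation that we want to bound equals
\[
\E_{a'}\,\E_W\,\E_{a''}\big[g_{a'}(a'')\,\Phi_{a',W}(a''|_W)\big]\ ,
\]
with $a'$ and $a''$ uniform. By Parseval and Cauchy--Schwarz, the innermost expectation has magnitude at most
\[
\frac12\Big(\sum_{T\subset W,\ |T|>j}\widehat{g_{a'}}(T)^2\Big)^{1/2}\ .
\]
A fixed set $T$ of unused positions has $\Pr[T\subset W]\le(2w/t)^{|T|}=(\theta/4)^{|T|}$. By Jensen's inequality and \eqref{hyper:eq}, the average of the last display over $W$ is at most
\[
\frac12\Big(4^{-j-1}\sum_T\theta^{|T|}\,\widehat{g_{a'}}(T)^2\Big)^{1/2}\le2^{-j-2}\,\|g_{a'}\|_{1+\theta}\ .
\]
Finally, Jensen's inequality gives $\E_{a'}\|g_{a'}\|_{1+\theta}\le\|g\|_{1+\theta}<4$.
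\end{proof}

\subsection{Scores and Tests}

\begin{lemma}[Scores stay small]\label{scores:lemma}
We have $\E\big[\sum_iC_r[i]\big]\le2(h+1)B$. The expected number of keys that are ever retired is at most $3\eta^2N$.
\end{lemma}

\begin{proof}
The increment has the form $\Delta_{i,\tau}=\Psi\cdot(y_{i,\tau}-q_\tau)$, where
\[
\Psi=\one\{b_\tau=0,\ i\in L_\tau\}\cdot\frac{Y_{\tau-1}}{r}\cdot Z_\tau\ .
\]
Lemma~\ref{hide:lemma} applies to $\Psi$. It also applies to $\Psi\,C_{\tau-1}[i]/B$, because $|C_{\tau-1}[i]|<B$ when $i\in L_\tau$. Hence
\[
|\E[H_i\Delta_{i,\tau}]|\le2^{-j}\ ,\qquad|\E[H_i\,C_{\tau-1}[i]\,\Delta_{i,\tau}]|\le B2^{-j}\ .
\]
The first inequality, Lemma~\ref{exposed:lemma}, and $2^{-j}\le\eta/(2N^3)$ give
\[
\E\Big[\sum_iC_r[i]\Big]\le h(B+1)+Nr2^{-j}\le2(h+1)B\ .
\]
Expanding the square step by step, the second inequality gives
\[
\E\big[H_i\,C_r[i]^2\big]\le r\,(2B2^{-j}+1)\le2r\ .
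\]
A retired key has $|C_r[i]|\ge B$, so the probability that $i$ is retired and unexposed is at most $2r/B^2=2\eta^2$. The exposed keys contribute at most $h\le\eta^2N$ more in expectation.
\end{proof}

\begin{lemma}[Balance of the tests]\label{balance:lemma}
$\E[Y_r^2]\le3\eta^3r^2$.
\end{lemma}

\begin{proof}
Condition on $D$, $\Sigma$, $R$, all steps before $\tau$, and $W_\tau$. The query depends on $b_\tau$ and $q_\tau$ only through the labels $y=(y_i)_{i\in L_\tau}$. So the expected response given the labels is a function $F(y)$ that does not depend on $b_\tau$ or $q_\tau$. Let $a(q)$ be the mean of $F(y)$ when the labels are i.i.d.\ $\Bern[q]$. Differentiating the probability of each $y$ gives
\[
q(1-q)\,a'(q)=\E_{y\sim\Bern[q]^{L_\tau}}\Big[F(y)\sum_{i\in L_\tau}(y_i-q)\Big]\ .
\]
Let $\Gamma:=a(1-\epsilon)-a(\epsilon)$. Integrating against the density of $q$ in a scoring step, we obtain the conditional expectations
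\[
\E\Big[\sum_i\Delta_{i,\tau}\Big]=\frac{Y_{\tau-1}}{r}\cdot\frac\eta\lambda\,\Gamma\ ,\qquad\E[b_\tau Z_\tau]=\frac{1-\eta}{2}\,\Gamma\ .
\]
We also have $Y_\tau^2-Y_{\tau-1}^2\le2Y_{\tau-1}b_\tau Z_\tau+1$. Removing the conditioning and summing over the steps,
\[
\E[Y_r^2]\le r+\frac{(1-\eta)\lambda r}{\eta}\,\E\Big[\sum_iC_r[i]\Big]\le r+\frac{2\lambda(h+1)Nr}{\eta^2}\le r+2\eta^3r^2\ .
\]
Here we used Lemma~\ref{scores:lemma} and then \eqref{cond:eq}. The claim follows since $r=N^2\ge\eta^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{utility:thm}]
Call a test \emph{valid} if $b=-1$ and $|A_Q|\le N/(2G)$, or if $b=+1$ and $|A_Q|\ge N/2$. A response $Z\ne b$ to a valid test is wrong.

Fix a step. The set $W$ is marginally a uniform $w$-subset of the positions, so the set $E$ in \eqref{decrypt:eq} has expected size at most $2Nw\delta\le2\epsilon N$. The value $b$ is independent of $W$ and of the earlier steps.

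Given $b=-1$, each $s_i$ is nonzero with probability at most $2\epsilon$. By \eqref{decrypt:eq}, the expected size of $A_Q$ is at most $4\epsilon N$. By Markov's inequality the test is invalid with probability at most $8\epsilon G=8\eta^2$.

Given $b=+1$, a chosen key $x_i$ is missing from $A_Q$ only if it is in $E$, has label $0$, or is retired. By Lemma~\ref{scores:lemma}, the expected number of missing chosen keys is at most $3\epsilon N+3\eta^2N\le5\eta^2N$. The test is invalid only if more than $N/2$ are missing, which has probability at most $10\eta^2$.

We now combine three bounds.
\begin{itemize}
\item By Markov's inequality, more than $\eta r$ tests are invalid with probability at most $10\eta$.
\item By Lemma~\ref{balance:lemma}, $|Y_r|>\eta r$ with probability at most $3\eta$.
\item By Chebyshev's inequality, the number $r'$ of tests is below $(1-2\eta)r$ with probability at most $1/(\eta r)\le\eta$.
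\end{itemize}
Exactly $(r'-Y_r)/2$ tests have $Z\ne b$. So with probability at least $1-14\eta$, the number of wrong responses is at least $(1-3\eta)r/2-\eta r\ge(1/2-3\eta)r$.
\end{proof}

\section{Construction of the Building Blocks}\label{blocks:sec}

\begin{proof}[Proof of Lemma~\ref{geo:lemma}]
The positions are the vectors in $\{-p,\ldots,p\}^\ell$ and the cells are the vectors in $\{-2p,\ldots,2p\}^\ell$. The keys will be vectors in $\{-p,\ldots,p\}^\ell$ of equal norm, with $\|x-x'\|_2^2>4\ell$ for $x\ne x'$.

Some norm is shared by at least $t/(p^2\ell+1)$ of these vectors. The number of $v\in\mathbb Z^\ell$ with $\|v\|_2^2\le4\ell$ is at most
\[
\sum_{v\in\mathbb Z^\ell}e^{\ell-\|v\|_2^2/4}\le\big(e(1+2\sqrt\pi)\big)^\ell\le13^\ell\ .
\]
A greedy choice therefore gives the stated number of keys. Define
\[
E_u:=\{x:|\langle x,u\rangle|>\ell\}\ ,\qquad z(x,u):=x+u\ .
\]
For uniform $u$, $\langle x,u\rangle$ is a sum of $\ell$ independent centered terms in $[-p^2,p^2]$. Hoeffding's inequality gives the exception rate.

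Suppose that distinct non-exceptional pairs satisfy $x+u=x'+u'$. Then $x\ne x'$, and since the two keys have equal norms,
\[
\langle x',u\rangle=\langle x',u'\rangle+\langle x',x'-x\rangle\ge-\ell+\tfrac12\|x-x'\|_2^2>\ell\ .
\]
Hence $x'\in E_u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{alg:lemma}]
The keys are the polynomials of degree less than $g$ over $\mathbb F_p$. Let $B_x\subset\mathbb F_p^2$ be the graph of $x$, with its $p$ points in a fixed order. Distinct graphs share fewer than $g$ points. The positions are the functions $u:\mathbb F_p^2\to\mathbb F_p$.

Let $\sigma_x(u)\in\{0,\ldots,p-1\}$ be the residue of $-\sum_{b\in B_x}u(b)$. Let $u^x$ be obtained from $u$ by adding $1$ at the first $\sigma_x(u)$ points of $B_x$. Then $u^x$ sums to zero over $B_x$. Define
\[
E_u:=\{x:\sigma_x(u)<g\}\ ,\qquad z(x,u):=(u^x,\sigma_x(u))\ .
\]
The overhead is $p$. The exception rate is $g/p$, since $\sigma_x(u)$ is uniform when $u$ is.

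Suppose $z(x,u)=z(x',u')$ for distinct pairs. A cell and a key determine the position, so $x\ne x'$. The function $u^x=(u')^{x'}$ sums to zero over $B_{x'}$. Therefore $\sigma_{x'}(u)$ is the number of points of $B_{x'}$ at which $1$ was added to $u$. This number is at most $|B_x\cap B_{x'}|<g$, so $x'\in E_u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{share:lemma}]
Let $\Lambda:=\lceil4/\epsilon\rceil+1$ and $\Omega:=\{0,1\}\cup\{\Lambda i^2:1\le i\le j\}\subset\{0,\ldots,w\}$. For $v\in\Omega$ let
\[
a_v:=\prod_{v'\in\Omega\setminus\{v\}}\frac1{v-v'}\ .
\]
Since $|\Omega|=j+2$, Lagrange interpolation gives $\sum_va_v\,\pi(v)=0$ for every polynomial $\pi$ of degree at most $j$. In particular, the positive and the negative coefficients have the same total magnitude.

Let $\Omega_0$ be the set of $v$ for which $a_v$ has the sign of $a_0$, and let $\Omega_1:=\Omega\setminus\Omega_0$. To sample from $\mu_y$, draw $v\in\Omega_y$ with probability proportional to $|a_v|$, and output a uniform string of Hamming weight $v$. The mean of $\chi_T$ over strings of weight $v$ is a polynomial in $v$ of degree at most $|T|$. So the two distributions give it the same mean when $|T|\le j$. Also $\mu_1(0^w)=0$, since $0\in\Omega_0$.

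The coefficients $a_0$ and $a_1$ have opposite signs, so $1\notin\Omega_0$. For $1\le i\le j$,
\[
\frac{|a_{\Lambda i^2}|}{|a_0|}=\frac1{\Lambda i^2-1}\prod_{l\in[j]\setminus\{i\}}\frac{l^2}{|l^2-i^2|}=\frac1{\Lambda i^2-1}\cdot\frac{2\,(j!)^2}{(j-i)!\,(j+i)!}\le\frac2{(\Lambda-1)\,i^2}\ .
\]
These ratios sum to at most $4/(\Lambda-1)\le\epsilon$, so $\mu_0(0^w)\ge1-\epsilon$.
\end{proof}

\section{Proofs of Theorem~\ref{main:thm} and Theorem~\ref{small:thm}}\label{params:sec}

In both proofs we run Algorithm~\ref{attack:algo} with $\eta/14$ in place of $\eta$, and rename this value $\eta$.

\paragraph{From bits per set to information.}
Suppose the layout uses $m_0=2\kappa t\le m$ sets. The attacker draws $J=\lfloor m/m_0\rfloor\ge m/(2m_0)$ independent matrices $D^{(1)},\ldots,D^{(J)}$. It submits the sets \eqref{sets:eq} for each of them, over the same keys, and leaves the remaining sets empty. It then draws a uniform $\iota\in[J]$ and attacks the copy $D:=D^{(\iota)}$.

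Theorem~\ref{utility:thm} applies with $\Sigma=(\rho,S_\rho,\iota)$. The matrices are independent of each other and of $\rho$, so
\[
\MI(D;\Sigma)=\frac1J\sum_{a=1}^J\MI(D^{(a)};\rho,S_\rho)\le\frac1J\,\MI(D^{(1)},\ldots,D^{(J)};S_\rho\mid\rho)\le\frac{mk}J\le4\kappa tk\ .
\]
Hence
\begin{equation}\label{h:eq}
h\le64\,w\kappa k\ .
\end{equation}
It remains to choose layouts that satisfy \eqref{cond:eq}.

\begin{proof}[Proof of Theorem~\ref{main:thm}]
Asymptotic notation refers to $K\to\infty$ with $\gamma,\eta$ fixed, and tildes hide powers of $\log K$. Let $\nu:=\gamma/10$ and fix an integer $p$ with $(4p+1)^{\nu/2}\ge13$. Let $\ell$ be the largest integer with $2(4p+1)^\ell\le K^2$, and take the layout of Lemma~\ref{geo:lemma}. Then $m_0\le K^2\le m$ and
\[
\kappa\le2^\ell\le13^\ell\le K^\nu\ ,\qquad t=\Omega(K^{2-\nu})\ .
\]
The layout has $\tilde\Omega(K^{2-2\nu})$ keys. Since $\ell=\Theta(\log K)$, there is $c\in(0,\nu]$, depending only on $\gamma$, such that the exception rate satisfies $\delta\le K^{-3c}$ for large $K$.

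Set $G:=K^c$ and $N:=\lfloor K^{1-\gamma/2}\rfloor$, and keep $2N$ of the keys. Then $w=\tilde O(K^c)$ and $\lambda=O(\log K)$. For large $K$, the three conditions in \eqref{cond:eq} hold:
\[
16wr=\tilde O(K^{2-\gamma+\nu})\le t\ ,\qquad\frac\epsilon w=\tilde\Omega(K^{-2c})\ge\delta\ ,\qquad\frac{\lambda(h+1)}{\eta^5}=\tilde O(K^{1-\gamma+2\nu})\le N\ .
\]
The last one uses \eqref{h:eq} and $k\le K^{1-\gamma}$. The attack has $2N\le K$ keys and $N^2\le K^2$ queries, each of width at most $Nw\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{small:thm}]
Let $N:=\lceil C_1k\ln^5k\rceil$, for a constant $C_1$ chosen below. For $k$ large in terms of $C_1$ we have $k\le N\le k^2$. So the implied constants in the following estimates depend only on $\eta$ and $G$.

We have $w=O(\log^2k)$. Let $g:=\lceil\log_2(2N)\rceil$, choose a prime $p$ between $\lceil gw/\epsilon\rceil$ and $2\lceil gw/\epsilon\rceil$, and take the layout of Lemma~\ref{alg:lemma}. It has $p^g\ge2N$ keys, of which we keep $2N$. Its exception rate is at most $\epsilon/w$ and its overhead is $p=O(\log^3k)$. For large $k$,
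\[
t=p^{p^2}\ge2^{g^2}\ge16wN^2\ ,\qquad m_0=2p^{p^2+1}=\exp\big(O(\log^6k\,\log\log k)\big)\le m\ .
\]
By \eqref{h:eq}, $\lambda(h+1)/\eta^5=O(k\log^5k)$, which is at most $N$ when $C_1$ is large enough. So \eqref{cond:eq} holds. The attack has $2N$ keys and $N^2$ queries of width at most $Nw$, which gives the stated bounds.
\end{proof}

\end{document}
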